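# Near-Optimal Masks by Scheduled Grow-and-Prune Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The grow-and-prune (GaP) method of Ma et al. (2022) keeps one of $\kappa$ partitions of a model dense, trains, and prunes that partition by magnitude back to density $\rho$. In experiments it finds better sparse models than pruning a trained dense network, but its existing analysis does not address the quality of the mask. We prove that GaP finds near-optimal masks in wide models trained with weight decay, when the weights are partitioned at random. For smooth convex losses, cyclic GaP approaches the global optimum over all masks as $\kappa$ grows, from any initial mask and at exactly the target sparsity. A one-round variant has approximation ratio $1+O(\log(\rho\kappa)/(\rho\kappa))$, with an absolute constant, up to an additive error that vanishes with the width. For deep nonlinear networks in the mean-field scaling, GaP in random order reaches models that are near-optimal among all equally sparse models of the network linearized at that point. Under the same assumptions, pruning from dense can lose a factor $\Omega(1/\rho)$, and greedy regrowth and parallel GaP can lose arbitrarily large factors.

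## 1 Introduction

The quality of a sparse network depends on its mask, the set of weights allowed to be nonzero. Finding the best mask is NP-hard even for linear models (Natarajan, 1995), so practice relies on heuristics.

**Prune-from-dense** methods train all weights and then delete the small ones (Zhu & Gupta, 2017). **Sparse mask exploration** methods, such as SET (Mocanu et al., 2018) and RigL (Evci et al., 2020), stay sparse and periodically exchange small weights for new ones. **Scheduled grow-and-prune** (Ma et al., 2022) makes one partition dense at a time. It outperformed both alternatives in its authors' experiments. They also found that several partitions work better than one, and that the cyclic version usually beats the parallel version.

Their theory does not explain these findings. It bounds a gradient norm up to a floor set by an assumed pruning error, and it does not compare the final mask with any other. This leaves a basic question: can a method that never holds the dense model, and only looks at weight magnitudes, find the best mask?

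We show that it can in wide models. With weight decay, a trained weight is proportional to its own loss gradient. A dense partition therefore reveals a sample of the dense gradient, and magnitude pruning solves a linear optimization problem over masks on that sample. Only one of the $\kappa$ partitions adopts the answer. One GaP step thus acts as a Frank–Wolfe step of size $1/\kappa$ on a fractional mask, although every mask actually used is binary. The partitions were introduced to save memory, but they also provide the step size.

Our contributions are as follows.

- For smooth convex losses, **cyclic GaP approaches the best sparse model** at exactly the target sparsity (Theorem 1).
- A **single scheduled round** achieves a ratio close to one that does not depend on the data, the loss or any condition number (Theorem 2).
- For **deep nonlinear networks**, GaP in random order drives down a gap that compares its model with all other masks. No bound on the pruning error is assumed (Theorem 3).
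- Simple examples show that prune-from-dense, RigL with a fixed swap size, and parallel GaP have no such guarantee (Proposition 2).

## 2 Methodology

There are $d$ weights. We use the normalized inner product $\langle x,y\rangle=\frac1d\sum_i x_iy_i$, and all norms and gradients refer to it. Products, quotients and functions of vectors are entrywise. A mask is identified with its indicator vector.

Let $f\ge0$ be a differentiable loss, divided by the weight-decay coefficient, and put
$$F(w)=f(w)+\tfrac12\|w\|^2,\qquad \mathrm{OPT}_k=\min_{\|w\|_0\le k}F(w),\qquad u(w)=-\nabla f(w).$$
A vector $w$ is *stationary on the mask* $m$ if $w=m\,u(w)$. Every minimizer of $F$ on $m$ has this property.

**Assumption 1 (Gradient set).** There is a compact, convex, symmetric set $\mathcal U\subset[-\Lambda,\Lambda]^d$ such that, whenever $w$ is stationary on some mask,
$$f(w')\le f(w)+\max_{g\in\mathcal U}\langle g,w-w'\rangle\quad\text{for all }w'.$$

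Write $\mathcal R=\mathbb E\max_{g\in\mathcal U}\langle \chi,g\rangle$, where $\chi$ is a vector of independent random signs. Section 3 shows that $\mathcal R$ vanishes as models get wider. The assumption implies $u(w)\in\mathcal U$ at stationary points. For convex $f$ it implies this at every point, as one sees by sending $w'$ to infinity along a ray.

The weights are split once, uniformly at random, into $\kappa\ge2$ equal partitions $S_1,\dots,S_\kappa$. A pruned partition keeps $r=\rho d/\kappa$ weights, where $0<\rho<1$. All set sizes are assumed to be integers. For a failure probability $\delta\in(0,1)$, define
$$\zeta=C_0\kappa\Big(\Lambda\mathcal R+\Lambda^2\sqrt{\log(\kappa/\delta)/d}\Big),\qquad \varepsilon=\frac{\log(1+\rho\kappa)}{\rho\kappa},\tag{1}$$
where $C_0$ is a sufficiently large absolute constant.

### 2.1 Cyclic GaP

> **Algorithm 1: GaP.** Start from arbitrary sets $V_j\subset S_j$ of size $r$. For $t=1,\dots,K$:
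>
> 1. Choose a partition $j_t$ and grow it: $m_t=S_{j_t}\cup\bigcup_{j\ne j_t}V_j$.
> 2. Train: let $w_t$ minimize $F$ on $m_t$.
> 3. Prune: let $V_{j_t}$ index the $r$ largest entries of $|w_t|$ in $S_{j_t}$, with ties broken arbitrarily.

Cyclic GaP takes $j_t\equiv t \pmod\kappa$. At the end it fine-tunes, that is, minimizes $F$ on $\bigcup_jV_j$. This is the C-GaP algorithm of Ma et al., with each training phase run to convergence and with random partitions in place of groups of layers.

### 2.2 One-round GaP

This variant starts from an empty model and warms up the weight decay. For $t=2,\dots,\kappa$, let $w_t$ minimize $f(w)+\frac{t}{2\kappa}\|w\|^2$ on
$$m_t=S_1\cup V_2\cup\dots\cup V_{t-1}\cup S_t,$$
and let $V_t$ index the $r$ largest entries of $|w_t|$ in $S_t$. The output is $w_\kappa$, with the first and last partitions left dense. No earlier mask is larger than the final one.

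### 2.3 Random-order GaP

Here Algorithm 1 draws $j_{t+1}$ uniformly among the partitions other than $j_t$. Since $f$ may be nonconvex, we relax the training step. Define the *refit* $\hat w_{t+1}$ as the solution of the convex problem
$$\min_{w'\text{ supported on }m_{t+1}}\ \max_{g\in\mathcal U}\langle g,w_t-w'\rangle+\tfrac12\|w'\|^2.$$
We require only that each $w_t$ is stationary on $m_t$ and that $F(w_{t+1})\le F(\hat w_{t+1})$. A global minimizer qualifies. So does any stationary point reached by descent from the refit.

## 3 Models and Baselines

Let $(x,y)$ have any distribution, empirical or not. Let $\ell(o,y)\ge0$ be continuously differentiable and 1-Lipschitz in $o$, and put $f(w)=\lambda^{-1}\mathbb E\,\ell(o_w(x),y)$ with $\lambda>0$.

A *linear model* has output $o_w(x)=\langle w,h(x)\rangle$ for fixed features $h(x)\in[-1,1]^d$.

A *deep network* of width $n$ and depth $L$ has $d=Ln^2$ weights $w=(W^1,\dots,W^L)$ and computes
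$$h^l=\sigma\big(b^l+\tfrac1nW^lh^{l-1}\big),\qquad o_w(x)=\tfrac1n a^\top h^L .$$
The embedding $h^0(x)\in[-1,1]^n$, the biases $b^l$ and the readout $a\in[-1,1]^n$ are arbitrary and fixed. The activation is continuously differentiable with $|\sigma|,|\sigma'|\le1$. All $L$ matrices are trained and pruned. This is the mean-field scaling (Nguyen & Pham, 2023), in which the hidden features change during training.

**Proposition 1 (Wide models).** *Linear models satisfy Assumption 1 with $\Lambda=1/\lambda$ and $\mathcal R\le\Lambda/\sqrt d$. Deep networks satisfy it with $\Lambda$ depending only on $L$ and $\lambda$, and with $\mathcal R=O(\Lambda/\sqrt n)$.*

Thus, for fixed $\kappa$, the quantity $\zeta$ vanishes with the width, uniformly in the data and the number of samples.

Width alone does not make pruning easy. The next proposition treats three baselines, each trained to convergence between mask updates.

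**Proposition 2 (Baselines).** *Fix $\rho\le1/4$. Each statement below holds for some smooth convex loss satisfying Assumption 1. In each case $\Lambda$, $f(0)$ and the smoothness constant are independent of $d$, and $\mathcal R=O(d^{-1/2})$.*

1. *Magnitude pruning from the dense model to density $\rho$, with any schedule and retraining, ends with $F\ge\frac{1-\rho}{9\rho}\mathrm{OPT}_{\rho d}$.*
2. *Fix $B$ and a swap fraction $\alpha\le\rho/2$. Consider the RigL update that drops the $\alpha d$ smallest active weights and grows the $\alpha d$ inactive weights with the largest gradients. From some initial mask, every iterate has $F\ge B\cdot\mathrm{OPT}_{\rho d}$.*
3. *Fix $B$ and $\kappa\ge2/\rho$. Consider parallel GaP, which performs one step for every partition from the same mask and merges the pruned partitions. With probability tending to one as $d\to\infty$, there is an initial mask from which every merged model has $F\ge B\cdot\mathrm{OPT}_{\rho d}$, even after fine-tuning.*

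Both propositions are proved in Appendix B.

## 4 Theoretical Justification

The following theorems hold simultaneously, for all initial masks, on one event of probability at least $1-\delta$ over the partition. Their proofs are in Appendix A.

**Theorem 1 (Cyclic GaP).** *Let $f$ be convex with $\beta$-Lipschitz gradient and satisfy Assumption 1, and let $\zeta\le\kappa^{-2}$. There is a constant $C$, depending only on $\Lambda$, $\beta$ and $f(0)$, such that after any $K\ge C\kappa^{3/2}$ steps, cyclic GaP outputs a $\rho d$-sparse model $w$ with*
$$F(w)\le\mathrm{OPT}_{\rho d}+C(\log\kappa)^{-1/24}.$$

**Theorem 2 (One-round GaP).** *Let $f$ be convex and satisfy Assumption 1. Let $k=2d/\kappa+(\kappa-2)r$ be the size of the final mask. Then*
$$F(w_\kappa)\le\Big(1+\frac2{\rho\kappa}\Big)(1+224\,\varepsilon)\,\mathrm{OPT}_k+4\kappa\zeta .$$

For nonconvex losses we use the *mask gap*
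$$\Gamma_k(w)=F(w)-\min_{\|w'\|_0\le k}\Big[f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|w'\|^2\Big].$$
This is the largest improvement offered by any $k$-sparse model, on any mask, when the loss is replaced by its tangent at $w$. For convex $f$, it is at least $F(w)-\mathrm{OPT}_k$.

**Theorem 3 (Random-order GaP).** *Let $f$ satisfy Assumption 1, with no convexity required. Let $k=d/\kappa+(\kappa-1)r$ be the size of the masks $m_t$. Expectations are over the order of the partitions.*

*(a) If $\rho\kappa\ge12$ and $K\le\rho\kappa^2/32$, then*
$$\frac1K\sum_{t=1}^K\mathbb E\,\Gamma_k(w_t)\le\frac{44\,\kappa}{K}F(w_1)+240\,\kappa\zeta .$$
*For the largest such $K$, the right side is $O\big(F(w_1)/(\rho\kappa)+\kappa\zeta\big)$.*

*(b) If $f$ is convex and $\rho\kappa\ge600$, then for every $t$, with absolute constants,*
$$\mathbb E F(w_{t+1})\le(1+O(\varepsilon))\,\mathrm{OPT}_k+2e^{-t/(16\kappa)}f(0)+O(\kappa\zeta).$$

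**Remark 1.** In every theorem, the comparator has as many weights as the model returned. To obtain ratio $1+\eta$ in Theorem 2, it suffices to take $\kappa=O\big(\frac dk\,\eta^{-1}\log\frac1\eta\big)$ training phases, each on at most $k$ weights. Any method with this memory needs $d/k$ phases just to activate every weight once.

**Remark 2.** Take a deep network with convex $\ell$, and linearize its output at $w$. The resulting loss is convex and has the same value and gradient at $w$. Hence no $k$-sparse model of the linearized network improves on $F(w)$ by more than $\Gamma_k(w)$.

**Remark 3.** Let $\Omega$ be half the squared $k$-support norm, which is the convex envelope of weight decay restricted to $k$-sparse vectors (Argyriou et al., 2012). At a $k$-sparse $w$ we have $\Gamma_k(w)=\Omega(w)+\Omega^*(u)-\langle u,w\rangle$. Theorem 3 therefore says that GaP finds approximate stationary points of the unconstrained problem $\min(f+\Omega)$. In this sense, the discreteness of the mask creates no additional traps.

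**Remark 4.** In the Frank–Wolfe picture, both $\kappa=1$ and parallel GaP take steps of size one. Parts 1 and 3 of Proposition 2 show that both can fail. This is consistent with the ablations of Ma et al., who left the analysis of parallel GaP open.

## 5 Related Works

**Thresholding and greedy selection.** For ill-conditioned problems, the standard guarantees for hard thresholding enlarge the sparsity budget by the square of a restricted condition number (Jain et al., 2014). Peste et al. (2021) apply this approach to sparse training. Modified rules reduce the dependence to linear (Liu & Barber, 2020; Axiotis & Sviridenko, 2022). Under a complexity hypothesis, no smaller power is possible for general instances (Lin et al., 2026). Greedy selection keeps the budget, but its ratio depends on spectral quantities (Das & Kempe, 2011). We assume width instead, and the ratios in Theorems 2 and 3(b) involve no such quantity.

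**Convex relaxation of the mask.** The duality behind our proofs is that of the Boolean relaxation (Pilanci et al., 2015; Bertsimas et al., 2020). Askari et al. (2022) show that it is nearly tight for low-rank data, and Yi & Li (2026) study its rounding. Roux et al. (2025) prune language models by running Frank–Wolfe on a different mask relaxation. These methods solve a relaxed problem over all weights and then round. Our result is that ordinary sparse training with magnitude pruning does both implicitly, and that a form of this persists in deep networks.

**Sequential experimental design.** The closest precedent for Theorem 2 is due to Pronzato (2006) and Pronzato & Wang (2021). They keep a fixed fraction of a stream of design points by thresholding a directional derivative. They prove asymptotic optimality in a fixed dimension, under regularity conditions on the distribution. Theorem 2 gives a ratio that is uniform over problems, after a number of training phases that does not grow with the model.

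**Proof techniques.** Assumption 1 is in the spirit of low-complexity gradients (Chatterjee & Dembo, 2016; Eldan, 2018). Replacing a sparse set by a fractional model through duality is the dense model argument (Reingold et al., 2008; Gowers, 2010). Pham et al. (2025) use related graphon limits for masks chosen at initialization. The proof of Theorem 2 draws on the game view of Frank–Wolfe (Abernethy & Wang, 2017) and on logarithmic regret bounds (Hazan et al., 2007). Theorem 3 is related to block-coordinate Frank–Wolfe (Lacoste-Julien et al., 2013), with a potential function in place of a curvature bound. Theorem 1 uses quantitative differentiation (Dorronsoro, 1985).

## 6 Limitations

**Partitions.** Our partitions are random sets of weights, so the layer-wise partitions of Ma et al. are not covered. Some condition on the partition is necessary. If $f$ is the average of $\kappa$ copies of the example in Proposition 2(1), one on each partition, then GaP reduces to one-shot pruning and loses the same factor.

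**Optimality.** The guarantees concern the loss plus weight decay, with training run to stationarity. Global optimality is proved only for convex losses. For deep networks we bound the mask gap, and only for the random order.

**Constants.** The bounds are informative when $\rho\kappa$ is large, while Ma et al. used $\rho\kappa$ of order one. Our bound on $\Lambda$ for deep networks grows doubly exponentially with depth. We do not know whether the slow rate in Theorem 1 is necessary. We report no experiments.

## 7 Conclusions

In wide models, growing and pruning one random partition at a time makes magnitude pruning a near-optimal way to choose a mask. For convex losses it approaches the best sparse model, including on problems where pruning from dense stays far from it. For deep networks it approaches the corresponding first-order condition over all masks. Layer-wise partitions and the cyclic order for nonconvex losses remain open.

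## Appendix A. Proofs of Theorems 1–3

The argument has three parts.

- We replace every binary mask by a fractional one that no gradient in $\mathcal U$ can tell apart from it (Lemma 1).
- We show that magnitude pruning nearly maximizes a linear function over fractional masks, and we bound the effect of one step (inequality (6) and Lemma 2).
- We sum over steps, separately for each schedule.

### A.1 Notation

Let $\mathcal V=\{v\in[0,1]^d:\langle v,1\rangle=\rho\}$. Let $T_k(u)$ be $1/d$ times the sum of the $k$ largest $u_i^2$, and put $T(u)=T_{\rho d}(u)=\max_{v\in\mathcal V}\langle v,u^2\rangle$. Let $v^\circ$ indicate the $\rho d$ largest entries of $u^2$, and let $\tau^2$ be the smallest of them. For $v\in\mathcal V$ and $k\ge\rho d$,
$$T(u)-\langle v,u^2\rangle=\langle|v-v^\circ|,|u^2-\tau^2|\rangle,\tag{2}$$
$$\tau^2\le T(u)/\rho,\qquad\|u\|^2\le T(u)/\rho,\qquad T_k(u)\le\tfrac k{\rho d}T(u).\tag{3}$$
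If $w$ is stationary on a mask and $u=u(w)$, then $\langle u,w\rangle=\|w\|^2$, so
$$2\Gamma_k(w)=T_k(u)-\|w\|^2.\tag{4}$$

For convex $f$, let $\varphi(u)=\inf_x[f(x)+\langle u,x\rangle]$. Suppose $w=\mu u$ with $u=u(w)$ and a vector $\mu\ge0$, and put $G=f(w)+\frac12\langle\mu,u^2\rangle$. Taking $x=w$ gives, for every $u'$,
$$\varphi(u')-\tfrac12\langle\mu,u'^2\rangle\le G-\tfrac12\langle\mu,(u'-u)^2\rangle.\tag{5}$$
By convexity, equality holds at $u'=u$.

Finally, define the seminorm $\|x\|_\diamond=\max_{u\in\mathcal U}|\langle x,u^2\rangle|$.

### A.2 Algorithm reformulation

**Lemma 1 (Fractional models).** *With probability at least $1-\delta$, the following hold for every $j$.*

1. $\|\kappa1_{S_j}-1\|_\diamond\le\zeta$.
2. *Every $V\subset S_j$ of size $r$ has a model $v\in\mathcal V$ with $\|\kappa1_V-v\|_\diamond\le\zeta$.*
3. *For every $u\in\mathcal U$, some such $V$ has $\kappa\langle1_V,u^2\rangle\ge T(u)-\zeta$.*

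*Proof.* Let $\mathcal Z=\mathrm{conv}\{\pm u^2:u\in\mathcal U\}$ and $\mathcal G=\{(z-s)_+:z\in\mathcal Z,\ s\in[-\Lambda^2,\Lambda^2]\}$.

We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_x|\langle\chi,\phi(x)\rangle|\le2\,\mathbb E\sup_x|\langle\chi,x\rangle|$ over any bounded set. Applying it to the positive part and then to the square gives
$$\mathbb E\sup_{g\in\mathcal G}|\langle\chi,g\rangle|\le8\Lambda\mathcal R+2\Lambda^2/\sqrt d .$$

Fix $j\ne j'$ and match $S_j$ with $S_{j'}$ at random. Swapping each matched pair independently with probability $1/2$ preserves the law of the partition. Conditionally on the pairs, $\sup_{g\in\mathcal G}|\langle1_{S_j}-1_{S_{j'}},g\rangle|$ therefore has mean at most twice the bound above. One swap changes it by at most $4\Lambda^2/d$. Apply the bounded differences inequality and a union bound over $j,j'$. Since $\kappa1_{S_j}-1=\sum_{j'}(1_{S_j}-1_{S_{j'}})$, with probability at least $1-\delta$,
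$$|\langle\kappa1_{S_j}-1,g\rangle|\le\zeta\qquad\text{for all }j\text{ and all }g\in\mathcal G.$$

Taking $s=-\Lambda^2$ proves claim 1, because $\kappa1_{S_j}-1$ has mean zero. For $z\in\mathcal Z$ we have
$$\max_{v\in\mathcal V}\langle v,z\rangle=\min_{|s|\le\Lambda^2}\big[\rho s+\langle1,(z-s)_+\rangle\big],$$
$$\max_V\kappa\langle1_V,z\rangle=\min_{|s|\le\Lambda^2}\big[\rho s+\langle\kappa1_{S_j},(z-s)_+\rangle\big].$$
The two maxima thus differ by at most $\zeta$, which proves claim 3. By the minimax theorem,
$$\min_{v\in\mathcal V}\|\kappa1_V-v\|_\diamond=\max_{z\in\mathcal Z}\Big[\kappa\langle1_V,z\rangle-\max_{v\in\mathcal V}\langle v,z\rangle\Big]\le\zeta,$$
which is claim 2. ∎

We work on this event and fix one model for each set $V$. On the dense partition, the trained weights are a positive multiple of $u$. Claims 2 and 3 then show that the model $v$ of the set kept by magnitude pruning satisfies
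$$\langle v,u^2\rangle\ge T(u)-2\zeta.\tag{6}$$

For a mask $m$ of Algorithm 1, let $N$ be $1$ plus the sum of the models of its $\kappa-1$ pruned partitions. Put $c=N/\kappa$, so that $\|m-c\|_\diamond\le\zeta$. One step replaces $N$ by
$$N'=N+v-q,$$
where $v$ models the set just kept and $q$ models the old set in the partition grown next.

**Lemma 2 (Descent after each step).** *Let $w,w'$ be consecutive iterates trained as in Section 2.3, and let $u=u(w)$. Then*
$$F(w')-F(w)\le\tfrac12\Big\langle\frac{c^2}{c'}-c,\,u^2\Big\rangle+3\zeta=\frac1{2\kappa}\Big\langle\frac{(v-q)^2}{N'}-(v-q),\,u^2\Big\rangle+3\zeta .$$

*Proof.* Assumption 1, the definition of the refit and the minimax theorem give
$$F(w')\le f(w)+\max_{g\in\mathcal U}\big[\langle m,gu\rangle-\tfrac12\langle m',g^2\rangle\big].$$
We have $gu=(\frac{g+u}2)^2-(\frac{g-u}2)^2$, and $\frac{g\pm u}2\in\mathcal U$. Replacing $m,m'$ by $c,c'$ therefore costs at most $\frac52\zeta$. Entrywise, $cgu-\frac12c'g^2\le c^2u^2/(2c')$. Finally, $f(w)\le F(w)-\frac12\langle c,u^2\rangle+\zeta/2$. The equality in the lemma follows from $c'-c=(v-q)/\kappa$. ∎

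### A.3 Proof of Theorem 1

In cyclic order, a small decrease shows only that each partition's choice from one round ago is still good at its next visit. The gradient could still vary greatly within the round. The main work is to exclude this.

Constants $C$ depend only on $\Lambda,\beta,f(0)$. We may assume that $\kappa$ is large, since every trained model has $F\le f(0)$. Write $F_t=F(w_t)$, $z_t=u_t^2$, $x_t=v_t-q_t$ and $\gamma_t=T(u_t)-\langle q_t,z_t\rangle\ge0$.

**Step 1: stability.** Co-coercivity of $\nabla f$ gives
$$\|u_t-u_{t'}\|^2\le-\beta\langle u_t-u_{t'},m_tu_t-m_{t'}u_{t'}\rangle\le-\tfrac\beta2\langle m_t-m_{t'},z_t-z_{t'}\rangle .$$
The second inequality discards the term $-\frac\beta2\langle m_t+m_{t'},(u_t-u_{t'})^2\rangle$. Hence
$$\|z_t-z_{t'}\|^2\le C\,|\langle c_t-c_{t'},z_t-z_{t'}\rangle|+C\kappa^{-2}.\tag{7}$$
Since $c_{t+1}-c_t=x_t/\kappa$, it follows that $\|z_{t+1}-z_t\|\le C/\kappa$.

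**Step 2: descent.** By (5), Step 1 and (6),
$$F_{t+1}-F_t\le-\tfrac12\langle m_{t+1}-m_t,z_{t+1}\rangle\le-\frac{\gamma_t}{2\kappa}+\frac C{\kappa^2}.$$
Group the transitions into rounds of $\kappa$, counting backward from the end. Call a round *quiet* if its average $\gamma_t$ is at most $\kappa^{-1/2}$. Any other round lowers $F$ by at least $\kappa^{-1/2}/4$. So a quiet round exists when $K\ge C\kappa^{3/2}$, and $F_K$ is at most the value at the end of the last quiet round.

Fix that round and rescale its time to $s\in[0,1]$. Interpolate $z$ and $c$ linearly. Then $z(s)$ is $C$-Lipschitz, and the derivative of $c(s)$ is the step function $x(s)$ with values $x_t$.

**Step 3: exchanged weights are nearly tied.** For $a\in\mathbb R^d$, write $\tilde a(i,i')=a_i-a_{i'}$. Let $\mathrm{Av}$ denote the average over all pairs $(i,i')$. Put $\pi(i,i')=(x_i)_+(x_{i'})_-\in[0,1]$. By (2) and (6),
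$$\mathrm{Av}(\pi_t|\tilde z_t|)\le\langle|x_t|,|z_t-\tau_t^2|\rangle\le\gamma_t+2\zeta .$$
Consequently,
$$\int_0^1\mathrm{Av}(\pi|\tilde z|)\,ds\le C\kappa^{-1/2}.\tag{8}$$

**Step 4: $z$ is nearly affine at some scale.** Let $A_l$ be the piecewise linear interpolant of $z$ on the grid of mesh $2^{-l}$. The differences of derivatives $\dot A_{l+1}-\dot A_l$ are orthogonal in $L^2[0,1]$, so their norms $e_l$ satisfy $\sum_le_l^2\le C$.

Since $A_{l+1}-A_l$ vanishes on the coarser grid, its $L^2$ norm is at most $2^{-l}e_l$. Thus $2^l\|z-A_l\|_{L^2}\le\sum_{j\ge0}2^{-j}e_{l+j}$, and $\sum_l4^l\|z-A_l\|^2_{L^2}\le C$.

Let $J=\lfloor\frac18\log_2\kappa\rfloor$. For some $l\in[J,2J)$, the mesh $h=2^{-l}$ and the interpolant $A=A_l$ satisfy
$$\kappa^{-1/4}\le h\le2^{-J},\qquad\|z-A\|_{L^2}\le ChJ^{-1/2}.\tag{9}$$
The slope $a=\dot A$ is constant on each grid interval, and $\|a\|\le C$.

**Step 5: the slopes are small.** Consider a real affine function of slope $b$ on an interval of length $h$, and a weight with values in $[0,1]$ and mean $\bar\pi$. The mean of the weight times the absolute value of the function is at least $h|b|\bar\pi^2/4$. Indeed, the extreme case is the indicator of an interval centered at the root.

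Apply this to each pair and each grid interval, with $\bar\pi$ the mean of $\pi$ on that interval. By (8) and (9),
$$\int\mathrm{Av}(\bar\pi^2|\tilde a|)\le\frac4h\int\mathrm{Av}(\pi|\tilde A|)\le CJ^{-1/2}.$$
Cauchy–Schwarz then gives $\int\mathrm{Av}(\pi|\tilde a|)=\int\mathrm{Av}(\bar\pi|\tilde a|)\le CJ^{-1/4}$.

The vector $x$ has mean zero. With $p=\langle x_+,1\rangle$, we therefore have $p\langle x,a\rangle=\mathrm{Av}(\pi\tilde a)$ and $\langle x,a\rangle^2\le2p\|a\|^2$. Hence $|\langle x,a\rangle|^3\le C\,\mathrm{Av}(\pi|\tilde a|)$, and $\int|\langle x,a\rangle|\le CJ^{-1/12}$.

Apply (7) at the steps nearest to the endpoints of a grid interval $I$. This gives
$$h^2\|a\|^2\le Ch\int_I|\langle x,a\rangle|+C/\kappa .$$
Dividing by $h$ and summing over the intervals, we get $\int\|a\|^2\le CJ^{-1/12}+C/(\kappa h^2)\le CJ^{-1/12}$. Thus, for all $s$,
$$\|z(s)-z(1)\|\le\int\|a\|+Ch\le\eta,\qquad\text{where }\eta=CJ^{-1/24}.$$

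**Step 6: conclusion.** Let $w,u,c$ denote the values at the end of the round. By (6), every model $v_t$ chosen during the round has $\langle v_t,u^2\rangle\ge T(u)-2\eta-2\zeta$. The vector $c$ dominates the average of these models. So $\|w\|^2\ge T(u)-2\eta-3\zeta$, and (4) gives $F(w)\le\mathrm{OPT}_{\rho d}+\eta+2\zeta$.

The last pruning sets to zero at most $d/\kappa$ weights, each of size at most $\Lambda$. By Assumption 1, this raises $F$ by at most $\Lambda^2/\kappa$. Fine-tuning can only lower it. ∎

### A.4 Proof of Theorem 2

Let $\nu=k/(\rho d)$, so that $1\le\nu\le1+2/(\rho\kappa)$, and put $G^*=\nu\,\mathrm{OPT}_k$. Let $w^*$ attain $\mathrm{OPT}_k$. For $b\ge1$ we have $\langle u,w^*\rangle\le\frac{b\nu}2\|w^*\|^2+\frac{T_k(u)}{2b\nu}$. With (3) and $f\ge0$, this gives
$$2\varphi(u)\le2bG^*+T(u)/b.\tag{10}$$

At step $t$, we have $w_t=\mu_tu_t$ with $\mu_t=\kappa m_t/t$. The value attained is $G_t=f(w_t)+\frac12\langle\mu_t,u_t^2\rangle$, and $G_\kappa=F(w_\kappa)$. Let $v_t$ model $V_t$, and put $N_t=2+\sum_{2\le s<t}v_s$. Lemma 1 gives
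$$\|t\mu_t-N_t\|_\diamond\le t\zeta,\qquad\|(t+1)\mu_{t+1}-t\mu_t-v_t\|_\diamond\le3\zeta .$$

Fix $2\le t<\kappa$. Drop the index $t$, use primes for $t+1$, and put $e=u'-u$, so that $e/2\in\mathcal U$. Apply (5) with equality at step $t+1$, and as an inequality at step $t$. This yields
$$\Xi_t:=2\big[(t+1)G_{t+1}-tG_t\big]\le2\varphi(u')-\langle v,u'^2\rangle-\langle N,e^2\rangle+4\kappa\zeta.\tag{11}$$

**Case 1: $T(u)\ge56G^*$.** We have $T(u')\le2T(u)+2\|e\|^2$ and $\langle v,u'^2\rangle\ge\frac12\langle v,u^2\rangle-\|e\|^2$. Use these in (11), together with (10) for $b=8$, (6) and $N\ge2$. The result is
$$\Xi_t\le16G^*-T(u)/4+5\kappa\zeta\le2G^*+5\kappa\zeta .$$

**Case 2: $T(u)<56G^*$.** Put $x=v'-v$. Apply (10) with $b=1$, and (6) at step $t+1$:
$$\Xi_t\le2G^*+\langle xu'^2-Ne^2,1\rangle+2\zeta+4\kappa\zeta .$$
Maximizing entrywise over $u'$ gives
$$xu'^2-Ne^2\le\frac{Nx}{N-x}u^2=\frac N{N-x}\,x(u^2-\tau^2)+\tau^2x+\frac{\tau^2x^2}{N-x}.$$
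We have $0<N/(N-x)\le2$ and $x(u^2-\tau^2)\le|v-v^\circ|\,|u^2-\tau^2|$. By (2) and (6), the first term has mean at most $4\zeta$. The second has mean zero. The third is at most $2\tau^2(v+v')/N$, where $\tau^2\le56G^*/\rho$.

In both cases, therefore,
$$\Xi_t\le2G^*+\frac{112\,G^*}\rho\Big\langle\frac{v_t+v_{t+1}}{N_t},1\Big\rangle+7\kappa\zeta.\tag{12}$$

Since $N_{t+1}\le N_{t+2}\le2N_t$ and $v_t/N_{t+1}\le\log(N_{t+1}/N_t)$,
$$\sum_{t=2}^{\kappa-1}\frac{v_t+v_{t+1}}{N_t}\le4\log\frac{N_{\kappa+1}}2 .$$
By Jensen's inequality, the right side has mean at most $4\log(1+\rho\kappa)$. Also, (5) and (10) give
$$2G_2\le2G^*+T(u_2)-\|u_2\|^2+\zeta\le2G^*+\zeta .$$
Summing (12) and dividing by $2\kappa$ gives $G_\kappa\le(1+224\varepsilon)G^*+4\kappa\zeta$. ∎

### A.5 Proof of Theorem 3

Condition on everything up to and including the current pruning. Write $F,\Gamma$ for the current objective and mask gap, and $F'$ for the next objective. The model $q$ has conditional mean $\bar q=(N-1)/(\kappa-1)\in\mathcal V$. Put
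$$P=\langle\bar q,u^2\rangle,\qquad\gamma=T(u)-P\ge0,\qquad s=\frac P\rho,\qquad\omega=\frac1\rho\Big\langle\frac v{N+v},1\Big\rangle\le1 .$$

**Step 1: the second-order term.** Since $N\ge1+q$, we have $N'\ge1+v$ and $N'\ge(N+v)/2$. Where $v\ge q$, we have $(v-q)^2\le v^2(1-q)$ and $v/N'\le\frac12$. Where $v<q$, we have $(v-q)^2\le q$. Using $u^2\le s+(u^2-s)_+$ in the first case, we obtain entrywise
$$\frac{(v-q)^2}{N'}u^2\le\frac{2sv}{N+v}+\tfrac12v(1-q)(u^2-s)_++\frac{2q}Nu^2 .$$

We claim that $\langle v(1-\bar q),(u^2-s)_+\rangle\le\gamma$. If $s\ge\tau^2$, this follows from (2) applied to $\bar q$. If $s<\tau^2$, the left side is at most $\langle v^\circ,u^2-s\rangle=\gamma$.

Also $\bar q/N\le1/(\kappa-1)$. With (3), we conclude that
$$\mathbb E\Big\langle\frac{(v-q)^2}{N'},u^2\Big\rangle\le2P\omega+\frac\gamma2+\frac{3(\gamma+P)}{\rho\kappa}.$$

**Step 2: expected descent.** Lemma 2, (6) and $\rho\kappa\ge12$ now give
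$$2\kappa\,\mathbb E(F'-F)\le-\frac\gamma4+2P\omega+\frac{3P}{\rho\kappa}+7\kappa\zeta .$$
Since $c\ge\bar q$, we have $P\le\|w\|^2+\zeta\le2F+\zeta$. By (3) and (4), it follows that $0\le2\Gamma\le2\gamma+P/(\rho\kappa)+\zeta$. Substituting,
$$\mathbb EF'\le F-\frac\Gamma{8\kappa}+\frac{2F\omega}\kappa+\frac{4F}{\rho\kappa^2}+5\zeta.\tag{13}$$
Because $c'\ge c/2$, Lemma 2 also gives the deterministic bound $F'\le2F+4\zeta$.

**Step 3: a potential that pays for $\omega$.** Define
$$H(N)=\frac1\rho\langle\log N,1\rangle,\qquad b(N)=1+4\varepsilon-\frac{4H(N)}\kappa,\qquad\Phi=b(N)F .$$
The vectors $N$, $N+v$ and $N'$ are at least $1$ and have mean at most $1+\rho\kappa$. By Jensen's inequality, $b$ lies in $[1,1+4\varepsilon]\subset[1,2]$ at each of them.

Adding $v$ raises $H$ by at least $\omega$, so $b(N+v)\le b(N)-4\omega/\kappa$. Removing $q$ then lowers $H$ by an amount $\xi\in[0,\frac2\rho\langle q/N,1\rangle]$, so $\mathbb E\xi\le3/(\rho\kappa)$. Therefore
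$$\mathbb E\Phi'\le b(N+v)\,\mathbb EF'+\frac4\kappa(2F+4\zeta)\frac3{\rho\kappa}.$$
Insert (13). The drop in $b$ absorbs the term in $\omega$, which leaves
$$\mathbb E\Phi'\le\Big(1+\frac{32}{\rho\kappa^2}\Big)\Phi-\frac\Gamma{8\kappa}+11\zeta.\tag{14}$$

**Step 4: summation.** For part (a), divide (14) at step $t$ by $(1+32/(\rho\kappa^2))^t$, which lies in $[1,e]$. Summing over $t\le K$ gives
$$\sum_{t\le K}\mathbb E\Gamma_k(w_t)\le8e\kappa\big(2F(w_1)+11K\zeta\big).$$

For part (b), convexity gives $\Gamma\ge F-\mathrm{OPT}_k\ge(1-4\varepsilon)\Phi-\mathrm{OPT}_k$. Put $\theta=4\varepsilon+256/(\rho\kappa)$, which is at most $\frac12$. Then (14) becomes
$$\mathbb E\Phi'\le\Big(1-\frac{1-\theta}{8\kappa}\Big)\Phi+\frac{\mathrm{OPT}_k}{8\kappa}+11\zeta .$$
Iterating from $\Phi_1\le2f(0)$ gives
$$\mathbb EF(w_{t+1})\le\frac{\mathrm{OPT}_k}{1-\theta}+2e^{-t/(16\kappa)}f(0)+176\kappa\zeta.\qquad∎$$

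## Appendix B. Proofs of the Propositions

### B.1 Proof of Proposition 1

For a linear model, every gradient lies in $\mathcal U=\{\lambda^{-1}\mathbb E[g(x,y)h(x)]:|g|\le1\}$. Assumption 1 follows from the mean value theorem. Moreover, $\mathcal R\le\lambda^{-1}\mathbb E|\langle\chi,h(x)\rangle|\le\lambda^{-1}d^{-1/2}$.

For a deep network, backpropagation gives $(\nabla f)^l_{pi}=\frac L\lambda\mathbb E[D^l_ph_i^{l-1}]$, where
$$D^L=\ell'\,\sigma'a,\qquad D^{l-1}=\sigma'\cdot\tfrac1n(W^l)^\top D^l .$$
Set $B_L=1$ and $B_{l-1}=\frac L\lambda B_l^2$. At a point that is stationary on a mask, downward induction gives $|D^l|\le B_l$ and $|W^l|\le\frac L\lambda B_l$ entrywise.

Put $\Lambda=\frac L\lambda\max_{1\le l\le L}B_l$. Let $\mathcal U$ consist of all arrays $g^l_{pi}=\Lambda\,(\xi^l_p\cdot\eta^l_i)$, where the vectors $\xi^l_p,\eta^l_i$ lie in the unit ball of a Hilbert space. This set is symmetric. It is compact and convex because it is a linear image of the positive semidefinite matrices with diagonal at most one.

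Let $w$ be stationary and $w'$ arbitrary, with activations $h$ and $h'$. Their preactivations at layer $l$ differ by
$$\tfrac1nW^l(h^{l-1}-h'^{\,l-1})+\tfrac1n(W^l-W'^{\,l})h'^{\,l-1}.$$
Define $\tilde D^l$ by the recursion above, with $\ell'$ and $\sigma'$ replaced by the difference quotients between the two networks. Unrolling the layers gives
$$f(w)-f(w')=\langle g,w-w'\rangle,\qquad g^l_{pi}=\tfrac L\lambda\mathbb E[\tilde D^l_ph'^{\,l-1}_i].$$
The difference quotients lie in $[-1,1]$, and the recursion uses only the matrices of $w$. So $|\tilde D^l|\le B_l$ and $g\in\mathcal U$, which proves Assumption 1.

Finally, for an $n\times n$ sign matrix $\chi$, we have $\sum_{p,i}\chi_{pi}\,\xi_p\cdot\eta_i\le n\|\chi\|_{\rm op}$. The standard bound $\mathbb E\|\chi\|_{\rm op}=O(\sqrt n)$ gives $\mathcal R=O(\Lambda/\sqrt n)$. ∎

### B.2 Proof of Proposition 2

Let $\psi(t)=\sqrt{1+M^2t^2}-1$, where $M$ is large and independent of $d$. Each loss below is a sum of at most three terms $\psi(\text{constant}-\langle w,h\rangle)$ with bounded $h$. The stated regularity follows as for linear models.

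**Prune-from-dense.** Let $\theta^2=2\rho/(1-\rho)$. Take three groups of weights, with fractions $\rho/2$, $\rho/2$ and $1-\rho$. Give them the features $a_i=(1,0)$, $(0,1)$ and $\theta(\frac12,1)$. Put
$$y=\tfrac1d\textstyle\sum_iw_ia_i,\qquad f=\psi(1+\eta-y_1)+\psi(1-y_2),$$
where $\psi'(\eta)=1/\rho$. Note that $\eta\to0$ as $M\to\infty$.

The weights $1/\rho$, $0$ and $\theta/(2\rho)$ on the three groups give $y=(1,1)$ and are stationary. They therefore form the dense optimum. Magnitude pruning removes the second group first, and retraining changes nothing until that group is gone.

Every $\rho d$-sparse model without the second group has $|y_2|\le\theta\sqrt\rho\,\|w\|$. Hence
$$F\ge\psi(1-y_2)+\frac{1-\rho}{4\rho^2}\,y_2^2 .$$
As $M\to\infty$, the minimum of the right side tends to $\frac{1-\rho}{4\rho^2}$. The first two groups can achieve $f=0$, which gives $\mathrm{OPT}_{\rho d}\le((1+\eta)^2+1)/\rho\to2/\rho$. The quotient of the two bounds tends to $\frac{1-\rho}{8\rho}$.

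**RigL.** Take disjoint groups $E_1,E_2,E_3$ with fractions $\alpha,\alpha,\rho-\alpha$. Put $y_g=\langle1_{E_g},w\rangle$ and
$$f=\psi(\alpha-y_1)+\psi(\alpha-y_2)+\psi(2(\rho-\alpha)-y_3).$$
On the mask $E_1\cup E_3$, the trained weights tend to $1$ on $E_1$ and to $2$ on $E_3$ as $M\to\infty$. The gradient on $E_2$ has size $\psi'(\alpha)\to\infty$. The update therefore exchanges $E_1$ for $E_2$, and by symmetry it alternates forever. Every iterate has $F\ge\psi(\alpha)\to\infty$.

On the other hand, put weight $2$ on $E_3$ and on half of each of $E_1$ and $E_2$. This gives $\mathrm{OPT}_{\rho d}\le2\rho$.

**Parallel GaP.** Split the weights into halves $E_1,E_2$. Put $y_g=\langle1_{E_g},w\rangle$ and $f=\psi(1-y_1)+\psi(1-y_2)$. Then $\mathrm{OPT}_{\rho d}\le2/\rho$. With probability tending to one, each partition contains at least $r$ weights from each half.

If a half has $cd$ active weights, their common trained value solves $u=\psi'(1-cu)$. This value is strictly decreasing in $c$.

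Start with every $V_j\subset E_1$. Each worker has at least $(\kappa-1)r>d/\kappa$ active weights in $E_1$, and at most $d/\kappa$ in $E_2$. Every worker therefore keeps only weights from $E_2$. The merged mask alternates between the two halves, and every model on it has $F\ge\psi(1)\to\infty$. ∎
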